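# Trajectory-Length Thresholds for the Mixing Time of Unadjusted Hamiltonian Monte Carlo at Fixed Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bou-Rabee and Eberle obtained mixing times of order $\log d$ for unadjusted Hamiltonian Monte Carlo (uHMC) at a fixed step size, assuming that the duration $T$ and the smoothness constant $L$ satisfy $\sqrt L\,T\le0.41$. We study how far this restriction can be relaxed when the step size is fixed and $d\to\infty$.

With at least three Verlet steps per transition, their passage from Wasserstein to total variation convergence holds up to an explicit threshold that tends to $\sqrt L\,T=\pi$. Beyond it, the mixing time can be $e^{cd}$ despite dimension-free Wasserstein convergence. For smooth strongly log-concave targets, if durations may vary up to $T$, the worst-case mixing time jumps from $O(\log d)$ to $e^{cd}$ at a second explicit threshold, which tends to the first zero $2.4048\ldots$ of the Bessel function $J_0$. For a constant duration and small step size, we locate this jump between $2.4048\ldots$ and $1+\pi/2$. In that range exact HMC has a dimension-free spectral gap on the same targets. Finally, for large condition number $\kappa$, every periodic or bounded i.i.d. choice of durations needs at least $c\kappa\log d$ transitions in the worst case. All lower bounds use one construction, in which the discretization bias acts as a clock that the potential can read.

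## 1. Introduction

An attractive feature of unadjusted MCMC methods is that their step size need not shrink with the dimension in order for the chain to mix. The invariant measure is then biased, but averaged observables and low-dimensional marginals are often still accurate [9, 11]. For unadjusted Hamiltonian Monte Carlo (uHMC) with $N$ Verlet steps of size $h$, Bou-Rabee and Eberle [5] proved total variation (TV) mixing times of order $\log d$. They combine Wasserstein contraction [6, 8, 10] with a one-step regularization bound, under the condition

$$L(T^2+Th)\le 1/6,\qquad T=Nh. \tag{1}$$

Later regularization results [7, 13, 17] also require short trajectories.

Long trajectories, however, are the main reason for using HMC. For Gaussian targets their only drawback is resonance, which begins at $\sqrt L\,T\approx\pi$ and can be removed by varying the duration. Random or Chebyshev durations then give a square-root speedup in the condition number $\kappa$ [1, 21]. For exact randomized HMC this speedup extends to strongly log-concave targets [15]. One might therefore expect (1) to be an artifact of the coupling method.

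The lower bounds we know of do not decide this. Those in [10, 14] concern exact or Metropolis-adjusted HMC at a fixed duration and are polynomial. The recent paper [4] shows that acceleration of a Metropolis-adjusted randomized HMC with fixed step size needs regularity of the Hessian. The closest work is [3], see also [19]. It rules out acceleration of kinetic Langevin splittings by adding noise to cycles of the heavy-ball method [12]. From there we take the idea of turning an attracting cycle into a mixing time lower bound. Our cycles have a different source, and they occur at arbitrarily small step sizes.

We now outline the results. Let $P_N$ be the Legendre polynomials, let $x_N$ be the largest zero of $P_N+P_{N-1}$, and set

$$\lambda_N=2(1-x_N),\qquad \Lambda_N=4\sin^2\frac{\pi}{2N}.$$

Then $N\sqrt{\Lambda_N}\to\pi$. By the Mehler–Heine formula [20, Theorem 8.1.1], $N\sqrt{\lambda_N}$ tends to the first positive zero $j_{0,1}=2.4048\ldots$ of $J_0$.

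- **Theorem 1.** The regularization bound of [5] extends to $Lh^2<\Lambda_N$. For $N\ge3$ and $Lh^2>\Lambda_N$, dimension-free Wasserstein convergence can coexist with an exponential TV mixing time.
- **Theorem 2.** For $Lh^2<\lambda_N$, any sequence of trajectories of at most $N$ steps mixes in $O(\log d)$ transitions on smooth strongly log-concave targets. For $N\ge2$ and $Lh^2>\lambda_N$, a sequence of period three can need $e^{cd}$ transitions. So can a constant duration with $\sqrt L\,T>1+\pi/2$, at every sufficiently small step size.
- **Theorem 3.** For large $\kappa$, no periodic or bounded i.i.d. choice of durations improves on $\kappa\log d$ transitions in the worst case.

The mechanism is as follows. Along a stationary trajectory of exact HMC, the law of the position does not change. Along a Verlet trajectory it changes slightly. We construct a nearly Gaussian one-dimensional potential for which this change encodes the number of steps since the last velocity refreshment. An average over many independent coordinates measures the change reliably, and a weak interaction passes the measurement to one or two further coordinates. These then move in a *time-dependent* potential of our choice. We use this freedom to amplify their motion, or to cancel their noise.

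We end with two restrictions. The lower bounds fix $h$ and take $d$ large depending on $h$, so they do not conflict with guarantees in which $h$ decays like a power of $d$. Also, for a constant duration we do not close the gap between $j_{0,1}$ and $1+\pi/2=2.5707\ldots$.

## 2. Main Results

### 2.1. Notation

We write $\mathrm{TV}$ for the total variation distance and $W^1$ for the Euclidean $L^1$-Wasserstein distance. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a potential $U$ on $\mathbb R^d$, put

$$L_H=\sup_x\|D^3U(x)\|,\qquad L_F=\sup_{x,\,|e|=1}\|D^3U(x)[e]\|_F,$$

so that $L_H\le L_F\le\sqrt d\,L_H$. The symbol $\sum'_{l<j}$ denotes a sum over $0\le l<j$ in which the term $l=0$ is halved. Constants $c,C>0$ may change from line to line and never depend on $d$.

### 2.2. The uHMC chain and its mixing time

The target is $\mu\propto e^{-U}$. The Verlet positions $\tilde q_j(x,v)$ are given by

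$$\tilde q_0=x,\qquad \tilde q_1=x+hv-\tfrac{h^2}{2}\nabla U(x),\qquad \tilde q_{j+1}=2\tilde q_j-\tilde q_{j-1}-h^2\nabla U(\tilde q_j).$$

A *schedule* is a bounded sequence $(N_m)_{m\ge1}$ of positive integers, either deterministic or i.i.d. The uHMC chain is

$$X_m=\tilde q_{N_m}(X_{m-1},\xi_m),$$

where the $\xi_m\sim\mathcal N(0,I_d)$ are independent of each other and of the schedule. For the constant schedule $N_m=N$, we write $T=Nh$ and denote the transition kernel by $\tilde\pi$ and its invariant measure by $\tilde\mu$. The kernel of exact HMC with duration $T$ is $\pi$.

To cover non-constant schedules, we define

$$t_{\rm mix}=\inf\Big\{m:\ \mathrm{TV}\big(\mathrm{Law}\,X_m(x),\mathrm{Law}\,X_m(x')\big)\le\tfrac12\ \text{ for all } |x|,|x'|\le\sqrt{d\log d}\Big\}.$$

For a constant schedule, $t_{\rm mix}>m$ implies $\mathrm{TV}(\delta_x\tilde\pi^m,\tilde\mu)>1/4$ for some $x$ in this ball.

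### 2.3. Assumptions

Throughout, $0<K<L$, $\kappa=L/K$, and the Verlet stability condition $Lh^2<4$ holds. Let $\mathcal U_d(K,L)$ be the class of $U\in C^\infty(\mathbb R^d)$ with minimum $U(0)=0$ and

$$KI_d\le D^2U\le LI_d,\qquad L_F\le1,\qquad \sup\|D^4U\|\le1 .$$

These potentials satisfy Assumptions (A1)–(A4) of [5]. The Wasserstein convergence assumption of [5] is

$$W^1(\nu\tilde\pi^m,\tilde\mu)\le M_1e^{-cm}\,W^1(\nu,\tilde\mu)\quad\text{for all } m \text{ and all initial laws }\nu. \tag{A5}$$

For constant or i.i.d. schedules, all our examples are geometrically ergodic (Lemma 6). Slow mixing is thus never caused by transience or reducibility.

### 2.4. Thresholds and lower bounds for uHMC

**Theorem 1 (From Wasserstein to TV convergence).** *Consider the constant schedule $N$.*

*(i) Suppose that $U\in C^3$, $\|D^2U\|\le L$, $L_H<\infty$ and $Lh^2<\Lambda_N$. Then for all initial laws $\nu,\nu'$,*

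$$\mathrm{TV}(\nu\tilde\pi,\nu'\tilde\pi)\le C\,(1+\sqrt d\,L_H)\,W^1(\nu,\nu'),$$

*where $C$ depends only on $L$, $T$ and $1-Lh^2/\Lambda_N$.*

*(ii) Suppose that $N\ge3$ and $Kh^2<\Lambda_N<Lh^2$. There are $c,M_1>0$ such that for all large $d$, some $U\in\mathcal U_d(K,L)$ satisfies (A5) and has $t_{\rm mix}\ge e^{cd}$. Moreover, $\tilde\mu$ gives mass at least $1-e^{-cd}$ to the points within distance $\exp(-e^{cd})$ of a hyperplane.*

*Proof.* Part (i) follows by integrating the TV bound of Lemma 9 against a coupling of $\nu$ and $\nu'$. Part (ii) is proved in Section 5.1. ∎

**Theorem 2 (Strongly log-concave targets).**

*(i) Suppose that $Lh^2<\lambda_N$. There is $C=C(K,L,h,N)$ such that $t_{\rm mix}\le C\log d$ for all $d\ge2$, all $U\in\mathcal U_d(K,L)$ and all schedules bounded by $N$.*

*(ii) Suppose that $N\ge2$ and $Lh^2>\lambda_N$, and consider the schedule $N,N,1,N,N,1,\ldots$. There are $K,c>0$ such that for all large $d$, some $U\in\mathcal U_d(K,L)$ has $t_{\rm mix}\ge e^{cd}$.*

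*(iii) Suppose that $T>\pi/(2\sqrt L)$ and*

$$\sin\Big(\sqrt K\,\Big(T-\frac{\pi}{2\sqrt L}\Big)\Big)>\sqrt{K/L}. \tag{2}$$

*Consider the constant schedule $N$ with $h=T/N$, where $N$ is any sufficiently large integer. There is $c>0$ such that for all large $d$, some $U\in\mathcal U_d(K,L)$ has $t_{\rm mix}\ge e^{cd}$.*

If $\sqrt L\,T>1+\pi/2$, then (2) holds for all small $K$. For every $K<L$, it holds for some $T<\pi/\sqrt L$.

*Proof.* For (i), condition on the schedule and drive two chains with the same velocities. By Lemma 10, every transition contracts their distance by a factor bounded away from one. The same lemma gives $Lh^2<\Lambda_j$ for all $j\le N$, so Lemma 9 applies to the last transition. Parts (ii) and (iii) follow from Lemmas 11 and 13. ∎

**Theorem 3 (No acceleration).** *There are universal constants $c,\kappa_0>0$ with the following property. Fix $K,L,h$ with $\kappa\ge\kappa_0$, and a schedule that is periodic or i.i.d. with bounded support. For all large $d$, some $U\in\mathcal U_d(K,L)$ has*

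$$t_{\rm mix}\ge c\,\kappa\log d .$$

*Proof.* Combine Lemmas 12 and 14. ∎

This bound counts transitions, however long they are. For small $h\sqrt L$, a constant duration $T\approx L^{-1/2}$ attains it up to a constant, by Lemmas 9 and 10.

**Proposition 4 (Comparison with exact HMC).** *If $\sqrt L\,T<\pi$ and $U\in\mathcal U_d(K,L)$, then $\pi$ has an absolute spectral gap of at least $c(K,L,T)>0$, and its mixing time is $O(d\log d)$.*

*Proof.* Let $f\in C_b^1$ have mean zero under $\mu$. The Poincaré inequality for $\mu$ and Lemma 9 give, in $L^2(\mu)$,

$$K\|\pi f\|^2\le\|\nabla\pi f\|^2\le C\big(\|f\|^2-\|\pi f\|^2\big).$$

This is the gap. Next, let $|x|\le\sqrt{d\log d}$ and let $\nu$ be uniform on a ball of small fixed radius around $x$. Lemma 9 gives $\mathrm{TV}(\delta_x\pi,\nu\pi)\le1/8$. Since $d\nu/d\mu\le e^{Cd\log d}$, the mixing bound follows from the gap. ∎

### 2.5. Example

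Take $L=1$, $K=1/4$ and $5\pi/6<T<\pi$, so that (2) holds. Exact HMC has a dimension-free gap on all of $\mathcal U_d(K,L)$. For small $h$, uHMC is a contraction on every Gaussian in this class. Yet for every sufficiently small $h=T/N$, the worst-case mixing time of uHMC over the class is at least exponential in $d$.

## 3. Key Ingredients of the Proofs

Fix an upper bound $N$ for the schedule and a memory length $\ell\ge1$. Choose $\omega^2\in(K,L)$ such that $\omega^2h^2=2-2\cos\theta$, where $\theta\in(0,\pi)$ and $\theta/\pi$ is irrational. Put

$$u_j=\cos j\theta,\qquad b_j=\frac{\sin j\theta}{\sin\theta},\qquad \bar u=\max_{1\le j\le N}|u_j|,\qquad \sigma=\frac h{\sin\theta}.$$

The numbers $|u_1|,\dots,|u_N|$ are distinct and lie in $(0,1)$, and $b_1,\dots,b_N$ are nonzero. With $F_l=h^2(\nabla U(\tilde q_l)-\omega^2\tilde q_l)$, variation of constants gives

$$\tilde q_j=u_jx+hb_jv-{\sum_{l<j}}'\,b_{j-l}F_l. \tag{3}$$

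### 3.1. The Verlet bias as a clock

Consider the one-dimensional potential

$$V(y)=\omega^2y^2/2+\epsilon h^{-2}g(y).$$

For words $\mathsf w$ over the alphabet $\{1,\dots,N\}$, define $Y_\emptyset=\sigma\xi_0$ and $Y_{\mathsf wj}=\tilde q_j(Y_{\mathsf w},\xi_{|\mathsf w|+1})$, using the potential $V$ and independent standard normal variables $\xi_i$. Thus $Y_{\mathsf wj}$ is the position $j$ steps into a trajectory whose predecessors had the lengths listed in $\mathsf w$. We set $\mathsf w0=\mathsf w$. A *label* is a word of length $\ell$.

**Lemma 5.** *There is a function $g$ with $g'\in C_c^\infty(\mathbb R)$ such that the following holds for all sufficiently small $\epsilon>0$. There are pairwise disjoint compact intervals $I_{\mathsf a}$, indexed by the labels, such that $E\,g(Y_{\mathsf w})\in I_{\mathsf a}$ for every word $\mathsf w$ that ends in $\mathsf a$.*

*Proof.* **First-order expansion.** Write $\phi=g'$, and let $G_{\mathsf w}$ be the process with $\epsilon=0$. Then

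$$G_{\mathsf wj}=\cos(j\theta)\,G_{\mathsf w}+\sigma\sin(j\theta)\,\xi_{|\mathsf w|+1}.$$

All these variables have law $\mathcal N(0,\sigma^2)$, and $G_{\mathsf wj}$ and $G_{\mathsf wl}$ have correlation $u_{j-l}$. Define

$$D_\emptyset=0,\qquad D_{\mathsf wj}=u_jD_{\mathsf w}+{\sum_{l<j}}'\,b_{j-l}\,\phi(G_{\mathsf wl}).$$

Since $\bar u<1$ and $\phi$ is bounded, (3) gives $|Y_{\mathsf w}-G_{\mathsf w}|\le C\epsilon$ for all words. Since $\phi$ is Lipschitz, a second use of (3) gives $|Y_{\mathsf w}-G_{\mathsf w}+\epsilon D_{\mathsf w}|\le C\epsilon^2$. Hence, uniformly in $\mathsf w$,

$$E\,g(Y_{\mathsf w})=E\,g(G_\emptyset)-\epsilon\,r_{\mathsf w}(\phi)+O(\epsilon^2),\qquad r_{\mathsf w}(\phi)=E[\phi(G_{\mathsf w})D_{\mathsf w}].$$

It suffices to find $\phi$ for which the numbers $r_{\mathsf w}(\phi)$ lie in disjoint compact intervals according to the last $\ell$ letters of $\mathsf w$.

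The variable $D_{\mathsf w}$ is a linear combination of variables $\phi(G_{\mathsf w'})$, and the absolute sum of the coefficients is bounded uniformly in $\mathsf w$. So $r_{\mathsf w}$ is continuous on $L^2(\mathcal N(0,\sigma^2))$, uniformly in $\mathsf w$. By density of $C_c^\infty$, we may look for $\phi$ in this larger space.

**Separation.** Let $\phi$ be the normalized Hermite polynomial of degree $p$ for $\mathcal N(0,\sigma^2)$. By Mehler's formula, $r_{\mathsf wj}=\tau_j(r_{\mathsf w})$, where

$$\tau_j(r)=u_j^{p+1}r+S_j,\qquad S_j=\sum_{l=1}^{j-1}b_lu_l^p+\tfrac12b_ju_j^p .$$

Let $\varrho=\max_j|S_j|/(1-\bar u)$. Every $\tau_j$ maps $[-\varrho,\varrho]$ injectively into itself, and $\varrho\to0$ as $p\to\infty$. For $i<j$,

$$S_j-S_i=\tfrac12b_iu_i^p+\sum_{i<l<j}b_lu_l^p+\tfrac12b_ju_j^p .$$

The $|u_l|$ are distinct and the $b_l$ are nonzero, so one term dominates for large $p$. Therefore $|S_j-S_i|\ge c\max(|u_i|,|u_j|)^p$, with $c$ independent of $p$.

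The image of $[-\varrho,\varrho]$ under $\tau_j$ has center $S_j$ and radius $|u_j|^{p+1}\varrho$. For large $p$ these images are thus pairwise disjoint. By injectivity, so are the intervals $\tau_{a_\ell}\circ\dots\circ\tau_{a_1}([-\varrho,\varrho])$. Since $r_\emptyset=0$, such an interval contains $r_{\mathsf w}$ whenever $\mathsf w$ ends in $a_1\cdots a_\ell$. ∎

### 3.2. A potential that reads the clock

Let $k\in\{1,2\}$. Call $W(\zeta)=\omega^2|\zeta|^2/2+\psi(\zeta)$ *admissible* if $\psi\in C_c^\infty(\mathbb R^k)$ and the spectrum of $D^2W$ lies everywhere in $(K,L)$. Suppose that an admissible $W_{\mathsf a}$, with perturbation $\psi_{\mathsf a}$, is given for each label.

Let $d=n+k$, and write points as $(y,z)\in\mathbb R^n\times\mathbb R^k$. Put

$$s(y)=\frac1n\sum_{i=1}^ng(y_i),\qquad |y|_n=\frac{|y|}{\sqrt n},\qquad \bar\sigma=\sup_{\mathsf w}\,(EY_{\mathsf w}^2)^{1/2}<\infty .$$

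Choose $\gamma\in(0,1)$ and smooth functions $\chi_{\mathsf a}$ with disjoint compact supports, such that $\chi_{\mathsf a}=1$ within distance $2\gamma$ of $I_{\mathsf a}$. Let $\chi_0$ be smooth, equal to $1$ on $[0,(\bar\sigma+2)^2]$ and to $0$ on $[(\bar\sigma+3)^2,\infty)$. All cutoffs take values in $[0,1]$. With $R=\sqrt{\delta n}$, define

$$U(y,z)=\sum_{i=1}^nV(y_i)+\frac{\omega^2}2|z|^2+\Psi(y,z),\qquad \Psi=R^2\,\chi_0(|y|_n^2)\sum_{\mathsf a}\chi_{\mathsf a}(s(y))\,\psi_{\mathsf a}(z/R). \tag{4}$$

The parameters are always chosen in the same order: first $\epsilon$ small, then $\delta$ small, then $n$ large. In this subsection, $C_0$ is independent of $\epsilon,\delta,n$, and $C$ is independent of $\delta,n$.

**Lemma 6.** *After a translation by a vector of length $O(\sqrt d)$ and addition of a constant, $U\in\mathcal U_d(K,L)$. Moreover,*

$$|\nabla_y\Psi|_n\le C\delta,\qquad \big\|D^2U-\mathrm{diag}(\omega^2I_n,\,D_z^2U)\big\|\le C_0\epsilon+C\sqrt\delta. \tag{5}$$

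*For a constant or i.i.d. schedule, the chain has a unique invariant probability measure and is geometrically ergodic.*

*Proof.* We have $\Psi=R^2F(s(y),|y|_n^2,z/R)$, where $F$ has bounded derivatives and does not depend on $n$ or $\delta$. On the support of $\Psi$, the gradients of $s$ and $|y|_n^2$ have length $O(n^{-1/2})$. Their higher derivatives are diagonal tensors with entries $O(1/n)$. The chain rule gives (5), and also $\|D^4U\|\le C_0\epsilon+C\delta+C/R$.

For $|e|=1$, the matrix $D^3\Psi[e]$ is the sum of a diagonal matrix with entries $O(\delta|e_i|+R/n)$ and a matrix of bounded rank and norm $O(1/R)$. Hence $L_F\le C_0\epsilon+C\sqrt\delta+C/R$.

The matrix $D_z^2U$ is a convex combination of $\omega^2I_k$ and the matrices $D^2W_{\mathsf a}(z/R)$. Its spectrum thus stays in a fixed compact subset of $(K,L)$, and (5) gives $KI_d\le D^2U\le LI_d$. Since $|\nabla U(0)|=O(\sqrt d)$, the minimizer has length $O(\sqrt d)$.

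Finally, $\nabla U(x)-\omega^2x$ is bounded for fixed $d$. By (3), so is $\tilde q_j(x,v)-u_jx-hb_jv$. This gives a geometric drift condition for $1+|x|$. By Brouwer's theorem it also shows that $v\mapsto\tilde q_j(x,v)$ is onto. This map is Lipschitz, so it sends null sets to null sets. Every set of positive Lebesgue measure is therefore reached in one step with positive probability, from every point. The chain is Feller, and [16, Theorems 6.0.1 and 15.0.1] give the last assertion. ∎

Below we work in the untranslated coordinates of (4). Extend the schedule backwards by $\ell$ fixed terms. We use the periodic extension for a periodic schedule, and values in the support for an i.i.d. schedule.

Let $(y_{m,j},z_{m,j})$ be the position after $j$ steps of transition $m$. Its label $\mathsf a(m,j)$ consists of the last $\ell$ letters of $(\dots,N_{m-1},j)$ if $j\ge1$, and of $(\dots,N_{m-1})$ if $j=0$. We call transition $m$

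- *correct* if $\chi_0(|y_{m,j}|_n^2)\,\chi_{\mathsf a(m,j)}(s(y_{m,j}))=1$ for all $0\le j<N_m$;
- *idle* if $\chi_0(|y_{m,j}|_n^2)=0$ for all $0\le j<N_m$.

During a correct transition, $z/R$ follows the Verlet recursion with potential $W_{\mathsf a(m,j)}$ at step $j$. Its initial velocity is $\xi_m^z/R$, where $\xi_m^z$ is the $z$-component of $\xi_m$.

Let $Y_{m,j}\in\mathbb R^n$ be the uHMC process for the potential $\sum_iV(y_i)$. It is started $\ell$ transitions earlier from $\mathcal N(0,\sigma^2I_n)$, and from transition $1$ on it uses the same velocities as $y$. A *prepared start* has $y_{1,0}=Y_{1,0}$ and a deterministic $z_{1,0}$.

**Lemma 7.** *The following hold conditionally on the schedule, with constants that do not depend on it.*

*(a) From a prepared start, each transition is correct with probability at least $1-e^{-cn}$.*

*(b) From any deterministic start, let $\mathcal B_m$ count the transitions among the first $m$ that are neither correct nor idle. For $t\ge0$,*

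$$E\,e^{t\mathcal B_m}\le\exp\big(Ct+Cm\,(t/\sqrt n+t^2/n)\big).$$

*Proof.* Let $e_{m,j}=y_{m,j}-Y_{m,j}$. By (3), (5) and induction on $j$,

$$|e_{m,j}-u_je_{m,0}|_n\le C_0\epsilon\,|e_{m,0}|_n+C\delta .$$

For small $\epsilon$ there are therefore $0<\rho_0<\rho<1$ such that

$$\rho_0|e_{m,0}|_n-C\delta\ \le\ |e_{m,j}|_n\ \le\ \rho\,|e_{m,0}|_n+C\delta,\qquad 1\le j\le N_m. \tag{6}$$

The same argument shows that the map from $Y_{m,0}$ to $Y_{m,j}$ is a $\rho$-contraction for $j\ge1$. Set

$$\mathcal D_m=\sum_{j<N_m}\Big(|s(Y_{m,j})-E\,s(Y_{m,j})|+(|Y_{m,j}|_n-\bar\sigma)^+\Big).$$

Both $s(Y_{m,j})$ and $|Y_{m,j}|_n$ are $C\rho^{m-i}n^{-1/2}$-Lipschitz in the Gaussian input with index $i\le m$. The Gaussian Poincaré inequality gives $E\mathcal D_m\le C/\sqrt n$. For a finite index set $S$, the sum $\sum_{m\in S}\mathcal D_m$ is $C\sqrt{|S|/n}$-Lipschitz in all inputs jointly. Gaussian concentration yields

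$$E\exp\Big(t\sum_{m\in S}\mathcal D_m\Big)\le\exp\big(C|S|\,(t/\sqrt n+t^2/n)\big). \tag{7}$$

In particular, $P[\mathcal D_m>\gamma]\le e^{-cn}$.

By Lemma 5, $E\,s(Y_{m,j})\in I_{\mathsf a(m,j)}$. So transition $m$ is correct whenever $\mathcal D_m\le\gamma$ and

$$\max_j|e_{m,j}|_n\le\gamma/(1+\sup|g'|). \tag{8}$$

From a prepared start, (6) implies (8) for all $m$ if $\delta$ is small. This proves (a).

For (b), choose $C_1$ with $\rho_0C_1-C\delta\ge2\bar\sigma+4$. If $\mathcal D_m\le\gamma$ and $|e_{m,0}|_n\ge C_1$, the lower bound in (6) makes transition $m$ idle. Once $|e_{m,0}|_n<C_1$, the upper bound makes (8) hold forever after a bounded number of further transitions. Hence $\mathcal B_m\le C+\gamma^{-1}\sum_{i\le m}\mathcal D_i$, and (7) gives (b). ∎

### 3.3. Prescribing forces

**Lemma 8.** *Let $H$ be a symmetric $k\times k$ matrix with spectrum in $(K,L)$, let $P\subset\mathbb R^k$ be finite, and let $\eta>0$. There is an admissible $W$ whose Hessian is everywhere within $\eta$ of the segment from $\omega^2I_k$ to $H$, such that*

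- *if $P=\emptyset$, then $\nabla W(\zeta)=H\zeta$ near $0$;*
- *otherwise, $\nabla W(\zeta)=Hp+\omega^2(\zeta-p)$ near each $p\in P$.*

*Proof.* Let $Q(\zeta)=\frac12\zeta\cdot(H-\omega^2I_k)\zeta$. Take $\chi\in C_c^\infty(\mathbb R^k;[0,1])$ equal to $1$ near $0$, with $|\zeta||\nabla\chi|+|\zeta|^2\|D^2\chi\|$ uniformly small. A slowly varying function of $\log|\zeta|$ has this property. Then $D^2(Q\chi)-\chi D^2Q$ is uniformly small, and it remains so when $\chi$ is dilated. Put

$$\psi(\zeta)=Q(\zeta)\,\chi(r\zeta)-\sum_{p\in P}Q(\zeta-p)\,\chi\big((\zeta-p)/r\big).$$

For small $r$, the cutoffs in the sum have disjoint supports, on which $\chi(r\zeta)=1$. Thus $D^2\psi$ is close to a multiple of $H-\omega^2I_k$ with coefficient in $[0,1]$. The formulas for $\nabla W$ follow by differentiation. ∎

## 4. Estimates for the Linearized Dynamics

For symmetric matrices $H_j$, consider the recursion

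$$a_1=a_0-\tfrac{h^2}2H_0a_0,\qquad a_{j+1}=2a_j-a_{j-1}-h^2H_ja_j. \tag{9}$$

The difference of two Verlet trajectories with the same initial velocity solves (9), where the $H_j$ are averages of $D^2U$.

### 4.1. Regularization up to the conjugate time

The next proof is an infinitesimal form of the one-shot coupling of [5]. It uses convexity of the discrete action [18] with the optimal constant. The conclusion is a reverse Poincaré inequality in the sense of [2].

**Lemma 9.** *Under the assumptions of Theorem 1(i), every $f\in C_b^1$ satisfies*

$$|\nabla\tilde\pi f|^2\le C(1+L_F^2)\big(\tilde\pi f^2-(\tilde\pi f)^2\big).$$

*Consequently, $\mathrm{TV}(\delta_x\tilde\pi,\delta_{x'}\tilde\pi)\le C(1+L_F)|x-x'|$. The same bounds hold for $\pi$ if $\sqrt L\,T<\pi$.*

*Proof.* By Gronwall's inequality, $\|D\tilde q_j\|\le C(L,T)$. Let $A=D_x\tilde q_N$, $B=D_v\tilde q_N$ and $H_j=D^2U(\tilde q_j)$.

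We first bound $B^{-1}$. For a unit vector $e$, let $a_j=D_v\tilde q_j\,e$. The sequence $\hat a_j=a_j-\frac jNa_N$ vanishes at $j=0$ and $j=N$, and solves

$$2\hat a_j-\hat a_{j-1}-\hat a_{j+1}-h^2H_j\hat a_j=\tfrac jNh^2H_ja_N .$$

The smallest eigenvalue of the discrete Dirichlet Laplacian is $\Lambda_N$. Hence

$$\Big(\sum_{0<j<N}|a_j|^2\Big)^{1/2}\le\frac{\sqrt N\,|a_N|}{1-Lh^2/\Lambda_N}.$$

Inserting this into $Te=a_N+h^2\sum_{0<j<N}(N-j)H_ja_j$ gives

$$T\le\Big(1+\frac{LT^2}{1-Lh^2/\Lambda_N}\Big)|Be| .$$

Thus $\|B^{-1}\|\le C$.

Now put $w(v)=B^{-1}Ae$, so that $|w|\le C$. Differentiating $Bw=Ae$ in $v$ gives

$$B\,Dw[v']=D^2\tilde q_N[(0,v'),(e,-w)].$$

By variation of constants, the right-hand side equals

$$-h^2{\sum_{j<N}}'\,G_j\,D^3U(\tilde q_j)\big[D_v\tilde q_j\,v',\ D\tilde q_j(e,-w)\big],$$

with propagators satisfying $\|G_j\|\le CN$. Therefore $\|Dw\|_F\le CL_F$. Gaussian integration by parts gives

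$$\partial_e\tilde\pi f(x)=E\big[\nabla f(\tilde q_N)\cdot Bw\big]=E\big[f(\tilde q_N)\,(w\cdot\xi-\mathrm{div}\,w)\big].$$

The last factor has mean zero and second moment at most $E|w|^2+E\|Dw\|_F^2$. The Cauchy–Schwarz inequality proves the first bound, and integration along a segment proves the second.

For exact HMC, the sums become integrals and $\Lambda_N/h^2$ becomes the Dirichlet eigenvalue $(\pi/T)^2$. The proof is otherwise the same. ∎

### 4.2. Contraction and Legendre polynomials

As in [10], the next proof starts from co-coercivity. We then compute the best constant in the quadratic inequality that remains.

**Lemma 10.** *The sequence $\lambda_N$ is non-increasing, and $\lambda_N\le\Lambda_N$.*

*(a) If $Lh^2<\lambda_N$ and $KI\le H_j\le LI$, then every solution of (9) satisfies*

$$|a_N|^2\le\Big(1-\frac19\Big(1-\frac{Lh^2}{\lambda_N}\Big)KN^2h^2\Big)|a_0|^2 .$$

*(b) If $Lh^2>\lambda_N$, there are symmetric $2\times2$ matrices $H_j$ with spectra in $(0,L)$, and a solution of (9) with $|a_N|>|a_0|=1$. The value $|a_N|$ can be taken arbitrarily close to $1$.*

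*Proof.* Put $f_j=h^2H_ja_j$ and $a_{-1}=a_1$. For $j\ge0$,

$$|a_{j+1}|^2-2|a_j|^2+|a_{j-1}|^2=|a_{j+1}-a_j|^2+|a_j-a_{j-1}|^2-2a_j\cdot f_j .$$

Multiply by $N-j$ and apply $\sum'_{j<N}$. In terms of the increments $v_i=a_{N-i}-a_{N-i-1}$, $0\le i<N$, this gives

$$|a_N|^2-|a_0|^2=\mathsf M(v)-2{\sum_{j<N}}'(N-j)\,a_j\cdot f_j,\qquad \mathsf M(v)=\sum_{i=0}^{N-1}(2i+1)|v_i|^2. \tag{10}$$

We also have

$$2{\sum_{j<N}}'(N-j)|f_j|^2=\mathsf Q(v):=2\sum_{i=1}^{N-1}i\,|v_i-v_{i-1}|^2+4N|v_{N-1}|^2 .$$

A scalar sequence $v$ is an eigenvector of $\mathsf Q$ relative to $\mathsf M$, with eigenvalue $\lambda$, exactly when

$$(i+1)v_{i+1}+i\,v_{i-1}=(2i+1)(1-\lambda/2)\,v_i\quad(0\le i<N),\qquad v_N:=-v_{N-1}.$$

This is the Legendre recurrence, so $v_i=v_0P_i(1-\lambda/2)$. The boundary condition then shows that $\min\mathsf Q/\mathsf M=\lambda_N$.

Appending a zero to $v$ preserves $\mathsf M$ and does not increase $\mathsf Q$. Hence $\lambda_{N+1}\le\lambda_N$. For $a_j=\cos(j\pi/N)$ we have $f_j=\Lambda_Na_j$, and (10) reads $0=\mathsf M-\mathsf Q/\Lambda_N$. Hence $\lambda_N\le\Lambda_N$.

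(a) Use $\mathsf M\le\mathsf Q/\lambda_N$, then $|f_j|^2\le Lh^2\,a_j\cdot f_j$, and then $a_j\cdot f_j\ge Kh^2|a_j|^2$. From (10),

$$|a_N|^2-|a_0|^2\le-2\Big(1-\frac{Lh^2}{\lambda_N}\Big)Kh^2\,{\sum_{j<N}}'(N-j)|a_j|^2 .$$

Comparison with the scalar recursion having $H_j=-L$ gives $|a_j-a_0|\le(\cosh(jh\sqrt L)-1)|a_0|$. Since $Nh\sqrt L\le\pi$ and $\cosh(\pi/4)<4/3$, we have $|a_j|\ge\frac23|a_0|$ for $j\le N/4$. The last sum is thus at least $N^2|a_0|^2/18$, which proves (a).

(b) Fix $\beta\in(\lambda_N,Lh^2)$. Take $a_0=e_1$ and

$$h^2H_j=\beta\,n_jn_j^{\mathsf T},\qquad n_j=(\sin\varepsilon\varphi_j,\ \cos\varepsilon\varphi_j).$$

Then $a_j\cdot f_j=|f_j|^2/\beta$ exactly. As $\varepsilon\to0$,

$$a_j=e_1+\varepsilon t_je_2+O(\varepsilon^2),\qquad f_j=\varepsilon\beta(\varphi_j+t_j)e_2+O(\varepsilon^2),$$

for real numbers $t_j$ with $t_0=0$. By choosing the $\varphi_j$ successively, we can prescribe $t_1,\dots,t_N$. We can therefore arrange $v=\varepsilon v^*e_2+O(\varepsilon^2)$, where $v^*$ minimizes $\mathsf Q/\mathsf M$. By (10),

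$$|a_N|^2-1=\varepsilon^2(1-\lambda_N/\beta)\,\mathsf M(v^*)+O(\varepsilon^3),$$

which is positive for small $\varepsilon$. Finally, add a small positive multiple of the identity to each $H_j$. ∎

### 4.3. Periodic solutions

**Lemma 11.** *In the settings of Theorem 2(ii) and (iii), one can assign symmetric matrices of size at most two, with spectra in $(K,L)$, to the steps of one period of the schedule so that the composition of the maps (9) over the period has eigenvalue $1$ or $-1$.*

*Proof.* For (ii), Lemma 10(b) gives a map $A:a_0\mapsto a_N$ with $Ae_1=\varrho e'$, where $|e'|=1$ and $\varrho>1$ is close to $1$. Let $O$ be a reflection that exchanges $e_1$ and $e'$. Use the matrices $H_j$ in the first transition and $OH_jO$ in the second. Together they send $e_1$ to $\varrho^2e_1$. In the third transition, which has one step, use $h^2H=2(1-\varrho^{-2})I_2$. This returns the vector to $e_1$. Take $K$ smaller than all eigenvalues used.

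For (iii), the $H_j$ are scalars and $a_0=1$. Let $i=\lceil\pi/(2h\sqrt L)\rceil$, $\theta'=\pi/(2i)$ and $h^2H'=2-2\cos\theta'$. Then $H'<L$, and $H'\to L$ as $N\to\infty$. Take $H_j=H'$ for $j\le i$, so that $a_i=0$ and $a_{i+1}=-\sin\theta'$. For $j>i$ take $H_j=H''$, where $h^2H''=2-2\cos\theta''$. Then

$$a_N=-\sin\theta'\,\frac{\sin((N-i)\theta'')}{\sin\theta''}.$$

For $H''=K$, the limit of this expression as $N\to\infty$ is less than $-1$, by (2). For $H''=H'$ it equals $\cos N\theta'\ge-1$. So for large $N$, some $H''\in(K,H']$ gives $a_N=-1$. ∎

### 4.4. Lyapunov exponents for periodic and random schedules

Put $\alpha=Kh^2$ and $\beta=Lh^2<4$. A *control* is a function $\eta:\{1,\dots,N\}^2\to(\alpha,\beta)$. Let $A_m$ be the value $a_{N_m}$ in the scalar recursion (9) with

$$a_0=1,\qquad h^2H_0=\eta(N_{m-2},N_{m-1}),\qquad h^2H_j=\eta(N_{m-1},j)\quad(j\ge1).$$

Let $\mathcal L(\eta)\in[-\infty,\infty)$ be the mean of $\log|A_m|$. The mean is taken over a period, or over the law of three consecutive terms of an i.i.d. schedule.

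**Lemma 12.** *There are universal constants $C,\kappa_0$ such that for $\kappa\ge\kappa_0$, some control satisfies $-C/\kappa\le\mathcal L(\eta)<0$.*

*Proof.* The constant control $\omega^2h^2$ has $\mathcal L<0$, and $e^{\mathcal L}$ is continuous on the convex set of controls. By the intermediate value theorem, it suffices to find a control with $\mathcal L\ge-C/\kappa$. We construct a random control that satisfies this bound in expectation. All constants in this proof are universal.

**The control.** It has low curvature except during one short time window. Put

$$J=\lceil\beta^{-1/2}\rceil,\qquad M=\lfloor\sqrt\kappa/100\rfloor,\qquad \mathcal J_i=\{(i-1)J+1,\dots,iJ\}.$$

Note that $1\le\beta J^2\le9$. Choose independently

- $\vartheta$ uniformly in $[2\sqrt\alpha,4\sqrt\alpha]$;
- $t$ uniformly in $[0,1]$;
- $i\in\{1,\dots,M\}$ with probability $p_i=2i/(M(M+1))$.

Then $MJ\vartheta\le0.12$, and $\eta_*=2-2\cos\vartheta$ lies in $(\alpha,16\alpha]$. With $F=t\beta/40$, define

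$$y_j=\cos j\vartheta-F\sum_{l\in\mathcal J_i,\ l<j}\frac{\sin((j-l)\vartheta)}{\sin\vartheta}.$$

For $j\le iJ$ we have $1\ge y_j\ge\cos(0.12)-\beta J^2/80\ge1/2$. Set

$$\eta(j',j)=\begin{cases}\eta_*+F/y_j&\text{if } j\in\mathcal J_i\text{ and } j'\notin\mathcal J_i,\\ \eta_*&\text{otherwise.}\end{cases}$$

For large $\kappa$ these values lie in $(\alpha,\beta)$.

Fix $(N_{m-2},N_{m-1},N_m)=(j'',j',j)$. By variation of constants, $A_m=y_j$ if $j'\notin\mathcal J_i$. If $j'\in\mathcal J_i$, then

$$A_m=\cos j\vartheta\qquad\text{or}\qquad A_m=\cos j\vartheta-\frac F{2y_{j'}}\,\frac{\sin j\vartheta}{\sin\vartheta},$$

according to whether or not $j''\in\mathcal J_i$.

**Bounds for a fixed window.** Let $E_i$ denote expectation over $t$ and $\vartheta$. We use three elementary inequalities, valid for real $a,b$ and $x>0$:

$$\int_0^1\log|a+tb|\,dt\ge\log\max(|a|,|b|)-C,$$

$$E_i\log|\cos x\vartheta|\ge-C,\qquad E_i\log|\sin x\vartheta|\ge\log\min(1,x\sqrt\alpha)-C .$$

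1. In every case, $E_i\log|A_m|\ge-C_2$. Indeed, either $A_m$ is affine in $t$ with constant term $\cos j\vartheta$, or $y_{j'}A_m$ is affine in $t$ with constant term $\cos j'\vartheta\,\cos j\vartheta$. In the latter case, $y_{j'}$ and $\cos j'\vartheta$ lie in $[1/2,1]$.

2. If $j'\notin\mathcal J_i$ and $j\le(i-1)J$, then $\log|A_m|=\log\cos j\vartheta\ge-(j\vartheta)^2$.

3. If $j'\notin\mathcal J_i$ and $j>(i+C_3)J$, then $E_i\log|A_m|\ge1$, provided that the integer $C_3$ and $\kappa_0$ are large. To see this, let $x\ge C_3J$ be the distance from $j$ to the midpoint of $\mathcal J_i$. The coefficient of $t$ in $y_j$ has modulus
$$\frac\beta{40}\,\frac{\sin(J\vartheta/2)}{\sin(\vartheta/2)}\,\frac{|\sin x\vartheta|}{\sin\vartheta}\ \ge\ \frac{c\beta J}{\sqrt\alpha}\,|\sin x\vartheta| .$$
Hence $E_i\log|A_m|\ge\log\min(\sqrt\kappa,C_3)-C$.

**Averaging over the window.** Let $r=\min(\lceil j/J\rceil,M)$, and define $r'$ from $j'$ in the same way. The only window that can contain $j'$ has index $r'$. For the other indices, bound 3 applies when $i<r-C_3$, and bound 2 applies when $i>r$, with $j\vartheta\le0.12\,r/M$. Use bound 1 for the rest. This gives

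$$\sum_ip_i\,E_i\log|A_m|\ \ge\ \sum_{i\le r}p_i-\frac{0.0144\,r^2}{M^2}-(1+C_2)\big((C_3+1)p_r+p_{r'}\big)\ \ge\ \frac{r^2/2-C(r+r')}{M(M+1)} .$$

Now average over the schedule. The variables $r$ and $r'$ have the same law, and $r^2/2-2Cr\ge-2C^2$. Thus $E\,\mathcal L(\eta)\ge-2C^2/M^2$, which is of order $-1/\kappa$. ∎

## 5. Proofs of the Lower Bounds

Each proof uses the potential (4) and two prepared starts with $|z_{1,0}|=O(\sqrt d)$. These initial laws have second moments $O(d)$, also after the translation in Lemma 6. They therefore put mass $1-o(1)$ on the ball of radius $\sqrt{d\log d}$.

Suppose that the two laws at time $m$ are at TV distance $1-o(1)$. By convexity, some pair of starting points in the ball then gives a distance greater than $1/2$ at time $m$. This distance is non-increasing in time, so $t_{\rm mix}>m$.

We write $Z_m=z_{m,N_m}$ and $Z_0=z_{1,0}$.

### 5.1. Collapse onto a hyperplane

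*Proof of Theorem 1(ii).* Take $k=\ell=1$. Choose $\theta<\pi/N$, with $\theta/\pi$ irrational, and put $\Delta=b_N/b_{N-1}>0$. As $\theta\uparrow\pi/N$, we have $\omega^2h^2\to\Lambda_N$ and $\Delta\to0$. We may thus assume that $\omega^2$ and $H=\omega^2+\Delta/h^2$ both lie in $(K,L)$.

Let $W_{N-1}$ be given by Lemma 8 with this $H$, with $P=\emptyset$ and with $\eta$ small. Set $\psi_{\mathsf a}=0$ for all other labels. In a correct transition, (3) gives

$$z_{m,N}=u_Nz_{m,0}+hb_N\xi_m^z-h^2R\,\psi_{N-1}'(z_{m,N-1}/R),\qquad z_{m,N-1}=u_{N-1}z_{m,0}+hb_{N-1}\xi_m^z .$$

If $|z_{m,N-1}|\le cR$, the last term of the first formula equals $-\Delta z_{m,N-1}$. The velocity then cancels exactly, and

$$Z_m=aZ_{m-1},\qquad a=u_N-\Delta u_{N-1}=-\frac{\sin\theta}{\sin((N-1)\theta)}.$$

Since $N\ge3$, we have $\theta<(N-1)\theta<\pi-\theta$, so $0<|a|<1$.

**Slow mixing in TV.** Use prepared starts with $Z_0=0$ and $Z_0=1$. By Lemma 7(a) and Gaussian tails,

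$$P[Z_m=a^mZ_0]\ge1-2me^{-cn}. \tag{11}$$

The two laws are concentrated on different hyperplanes for an exponentially long time. Hence $t_{\rm mix}\ge e^{cd}$.

**Fast convergence in $W^1$.** The Jacobian of a transition with respect to the initial position is the map (9) with $H_j=D^2U(\tilde q_j)$. Its norm is at most a constant $\Gamma\ge1$.

Suppose that the transition is correct or idle, and replace each Hessian by its block-diagonal approximation from (5). The Jacobian becomes $\mathrm{diag}(u_NI_n,a')$, where $a'$ is within $h^2\eta$ of the interval between $u_N$ and $a$. For small $\eta$, $\epsilon$ and $\delta$, the true Jacobian therefore has norm at most some $\rho_1<1$ that does not depend on $n$. By Lemma 7(b), for large $n$,

$$\sup_xE\|D_xX_m(x)\|\le\rho_1^m\,\sup_xE(\Gamma/\rho_1)^{\mathcal B_m}\le M_1e^{-cm}.$$

Integration along segments gives $E|X_m(x)-X_m(x')|\le M_1e^{-cm}|x-x'|$, which implies (A5).

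**The invariant measure.** By (3), $E|X_1(x)|\le\bar u|x|+C\sqrt d$, so $\tilde\mu$ has first moment $O(\sqrt d)$. Apply (A5) and (11) to the prepared start with $Z_0=0$. Markov's inequality gives

$$\tilde\mu\big(|z|>e^{-cm/2}\big)\le2me^{-cn}+C\sqrt d\,e^{-cm/2}.$$

Take $m=\lfloor e^{cn/2}\rfloor$ and decrease $c$. ∎

### 5.2. Bottlenecks from periodic solutions

**Lemma 13.** *Let the schedule be constant, or equal to $N,N,1,N,N,1,\ldots$ with $N\ge2$. Suppose that matrices as in Lemma 11 exist. Then for all large $d$, some $U\in\mathcal U_d(K,L)$ has $t_{\rm mix}\ge e^{cd}$.*

*Proof.* Take $\ell=3$. For the constant schedule, the labels within one period are $(N,N,j)$ with $1\le j\le N$. For the other schedule they are $(N,1,j)$ and $(1,N,j)$ with $1\le j\le N$, together with $(N,N,1)$. In both cases the labels are distinct, so each step of the period can be given its own potential.

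Let $H_{m,j}$ be the given matrices, and let $a_{m,j}$ be the solution of (9) that starts at the eigenvector. It is periodic up to sign, and $a_{m,0}\ne0$. Let $W_{\mathsf a(m,j)}$ be given by Lemma 8 with $H=H_{m,j}$ and $P=\{0,\pm a_{m,j}\}$. Set $\psi_{\mathsf a}=0$ for unused labels. Choose $r>0$ such that the gradient formulas of Lemma 8 hold within distance $r$ of these points, and such that $2r<\min_m|a_{m,0}|$.

Use prepared starts with $Z_0=tRa_{1,0}$, where $t\in\{0,1\}$. Put $f_{m,j}=z_{m,j}/R-ta_{m,j}$. Suppose that transition $m$ is correct, that $|f_{m,0}|\le r$, and that

$$h\max_j|b_j|\,|\xi_m^z|\le(1-\bar u)\,rR .$$

By induction on $j\ge1$, we then have

$$f_{m,j}=u_jf_{m,0}+hb_j\xi_m^z/R\qquad\text{and}\qquad|f_{m,j}|\le r .$$

By Lemma 7(a) and Gaussian tails, $|Z_m/R-ta_{m+1,0}|\le r$ with probability at least $1-2me^{-cn}$. The balls for $t=0$ and $t=1$ are disjoint, which proves the claim. ∎

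### 5.3. Slow decay from a small Lyapunov exponent

**Lemma 14.** *Let the schedule be periodic or i.i.d., and let $\eta$ be a control with $\mathcal L=\mathcal L(\eta)\in(-\infty,0)$. For all large $d$, some $U\in\mathcal U_d(K,L)$ has $t_{\rm mix}\ge\log d/(11|\mathcal L|)$.*

*Proof.* Take $k=1$ and $\ell=2$. Let $W_{\mathsf a}$ be given by Lemma 8 with $H=\eta(\mathsf a)/h^2$ and $P=\emptyset$. As long as the transitions are correct and $|z_{i,j}|\le cR$,

$$Z_i=A_iZ_{i-1}+B_i\xi_i^z,$$

where the coefficients $B_i$ are bounded. Since $\mathcal L>-\infty$, the $A_i$ are almost surely nonzero.

Let $m=\lfloor\log n/(10|\mathcal L|)\rfloor$. By periodicity or the strong law of large numbers, with probability $1-o(1)$,

$$\prod_{i<l\le i'}|A_l|=e^{\mathcal L(i'-i)}\,n^{o(1)}\qquad\text{uniformly in }0\le i\le i'\le m .$$

With probability $1-o(1)$ we also have $\max_{i\le m}|\xi_i^z|\le\log n$, and the first $m$ transitions from a prepared start are correct.

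On these events, the start $Z_0=0$ gives $|Z_i|\le n^{o(1)}$ for all $i\le m$. The start $Z_0=n^{2/5}$ gives $|Z_i|\le n^{2/5+o(1)}$ for all $i\le m$, and $|Z_m|\ge n^{3/10-o(1)}$. In both cases all intermediate positions are $o(R)$, so the linear recursion is valid throughout, by induction. The event $|Z_m|\le n^{1/4}$ separates the two laws, and hence $t_{\rm mix}>m$. ∎

## References

[1] S. Apers, S. Gribling and D. Szilágyi, *Hamiltonian Monte Carlo for efficient Gaussian sampling: long and random steps*, J. Mach. Learn. Res. 25 (2024).

[2] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[3] N. Bou-Rabee, *Provable non-acceleration of standard Strang splittings of kinetic Langevin dynamics*, arXiv:2608.25279.

[4] N. Bou-Rabee, *Breaking resonance: square-root acceleration for Metropolis-adjusted randomized Hamiltonian Monte Carlo*, arXiv:2611.32322.

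[5] N. Bou-Rabee and A. Eberle, *Mixing time guarantees for unadjusted Hamiltonian Monte Carlo*, Bernoulli 29 (2023); arXiv:2105.00887.

[6] N. Bou-Rabee, A. Eberle and R. Zimmer, *Coupling and convergence for Hamiltonian Monte Carlo*, Ann. Appl. Probab. 30 (2020), 1209–1250.

[7] N. Bou-Rabee, S. Mitra and A. Wibisono, *Tail-sensitive KL and Rényi convergence of unadjusted Hamiltonian Monte Carlo via one-shot couplings*, arXiv:2601.09019.

[8] N. Bou-Rabee and K. Schuh, *Convergence of unadjusted Hamiltonian Monte Carlo for mean-field models*, arXiv:2009.08735.

[9] Y. Chen, X. Cheng, J. Niles-Weed and J. Weare, *Delocalization of bias in unadjusted Hamiltonian Monte Carlo and underdamped Langevin*, arXiv:2607.15208.

[10] Z. Chen and S. S. Vempala, *Optimal convergence rate of Hamiltonian Monte Carlo for strongly logconcave distributions*, arXiv:1905.02313.

[11] A. Durmus and A. Eberle, *Asymptotic bias of inexact Markov chain Monte Carlo methods in high dimension*, arXiv:2108.00682.

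[12] B. Goujaud, A. Taylor and A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291.

[13] N. Gouraud, P. Le Bris, A. Majka and P. Monmarché, *HMC and underdamped Langevin united in the unadjusted convex smooth case*, arXiv:2202.00977.

[14] Y. T. Lee, R. Shen and K. Tian, *Lower bounds on Metropolized sampling methods for well-conditioned distributions*, arXiv:2106.05480.

[15] J. Lu and L. Wang, *On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms*, Ann. Appl. Probab. 32 (2022).

[16] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed., Cambridge University Press, 2009.

[17] P. Monmarché, *An entropic approach for Hamiltonian Monte Carlo: the idealized case*, arXiv:2209.13405.

[18] S. Müller and M. Ortiz, *On the Γ-convergence of discrete dynamics and variational integrators*, J. Nonlinear Sci. 14 (2004), 279–296.

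[19] A. Sharma, *Stochastic counterpart of Nesterov's method for sampling and provable non-acceleration of samplers with heavy-ball structure*, arXiv:2611.26575.

[20] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[21] J.-K. Wang and A. Wibisono, *Accelerating Hamiltonian Monte Carlo via Chebyshev integration time*, ICLR 2023.
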